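# Gaussian Surrogates for Simulation-Based Monotone Projected Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the error of a constrained projected equation, or of any strongly monotone inclusion in $s$ dimensions, whose data carry a random affine error comparable to its modulus of monotonicity. We assume that the covariance operator of the error matrix has norm at most $\sigma^2/s$, and that the problem satisfies a margin condition at scale $\sigma$. We show that the solution is close to that of a surrogate problem, in which the random matrix is replaced by an additive Gaussian vector and a deterministic affine term. Two consistency equations determine the distribution of the surrogate solution. For a fixed relative margin and a bounded solution, the approximation error is $O(s^{-1/7})$ for arbitrarily correlated Gaussian errors. For averages of $k\ge s$ independent subexponential samples, every Lipschitz statistic is predicted within $O(s^{-1/7}+(s/k)^{1/7})$ in probability. Neither symmetry nor product structure of the constraints is required. We also cover regularized, constrained LSTD($\lambda$) on a trajectory with Gaussian features and costs, when the sample size is proportional to the number of features.**

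***Index Terms*—Matrix Dyson equation, monotone operators, projected equations, random matrices, temporal difference methods.**

## I. Introduction

A fixed point of a mapping $T$ on $\Re^n$ is often approximated by solving $\Phi r=\Pi T(\Phi r)$. Here $\Phi$ is an $n\times s$ matrix with rows $\phi(i)'$, the vector $r$ ranges over a closed convex set $\hat R$, and $\Pi$ is projection on $\Phi\hat R$ in a weighted norm $\|\cdot\|_\Xi$. Bertsekas [1] observed that this equation is a variational inequality (VI). For $T(x)=Ax+b$ it reads

$$(Cr^*-d)'(r-r^*)\ge0\quad\forall r\in\hat R,\qquad C=\Phi'\Xi(I-A)\Phi,\quad d=\Phi'\Xi b .$$

Temporal difference methods use sampled index pairs $(i_t,j_t)$, with column sampling probabilities $p_{ij}$, to replace $C$ and $d$ by

$$C_k=\frac1k\sum_{t=1}^k\phi(i_t)\Big(\phi(i_t)-\frac{a_{i_tj_t}}{p_{i_tj_t}}\phi(j_t)\Big)',\qquad d_k=\frac1k\sum_{t=1}^k\phi(i_t)b_{i_t}. \tag{1}$$

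The constrained LSTD method returns the solution $\hat r$ of the sampled VI. It is argued in [1] that the iterative methods built on (1) track $\hat r$ whatever their scaling. The accuracy of all these methods is therefore decided by one random vector.

Two questions about this vector remain in [1]. One is how its error depends on the sampling mechanism. The other is what happens when $C$ is nearly singular, which is examined there by a Taylor expansion for $s=1$. We address both in high dimension.

### A. The Critical Range of Sample Sizes

We work with the inclusion

$$0\in M(\hat r)+W\hat r+w, \tag{2}$$

where $M$ is maximal monotone on $\Re^s$ and $K=(W,w)$ is a zero-mean random $s\times(s+1)$ matrix. For the sampled VI, $M(r)=Cr-d+N_{\hat R}(r)$, where $N_{\hat R}$ is the normal cone, and $K=(C_k-C,\ d-d_k)$.

If the samples are independent and the covariance operator of one sample has norm $\sigma_0^2$, the natural scale of $K$ is $\sigma=\sigma_0\sqrt{s/k}$. When the modulus of monotonicity is much larger than $\sigma$, one may replace $W\hat r$ by $Wr^*$. When the two are comparable, the dependence between $W$ and $\hat r$ affects the leading order of the error. This is the range that concerns us.

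### B. The Surrogate Problem

We compare (2) with

$$0\in M(y)-E_K[WG(Wy+w)]+z,\qquad z\sim N(0,\Gamma). \tag{3}$$

The deterministic matrices $G$ and $\Gamma$ are required to satisfy

$$E[yz']=-G\Gamma,\qquad \Gamma=E[(Wy+w)(Wy+w)']. \tag{4}$$

In these expectations $K$ is independent of $z$, and $E_K$ averages over $K$ alone. Thus the surrogate contains no random matrix, and the sampling mechanism enters only through the covariance of $K$.

Under the covariance and margin assumptions of Section II, we prove that (3) and (4) determine the distribution of $y$. We then prove that $y$ predicts every Lipschitz function of $\hat r$, such as $\|\hat r-r^*\|$. This holds for Gaussian $K$ when $s$ is large, and for independent subexponential samples when $k/s$ is large as well.

### C. Related Work

For fixed $s$, limit distributions of sampled VIs are classical [2]. For unconstrained linear projected equations, Mou, Pananjady, and Wainwright [3] give optimal nonasymptotic bounds, and Brellmann *et al.* [4] give exact asymptotics for regularized LSTD with random features.

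For affine $M$, the first equation in (4) reduces to the matrix Dyson equation of random matrix theory [5]. Bandeira, Boedihardjo, and van Handel [6] showed that the associated free model describes Gaussian matrices with very general correlations. Our main result is a nonlinear counterpart of this principle, under a stronger bound on the covariance.

For nonlinear problems there are two established methods. The convex Gaussian min-max theorem [7] applies to optimization problems, and has been extended to structured dependence [8] and to matrix variables [9]. Approximate message passing handles nonseparable mappings with independent matrix entries [10]. It has also been applied to nonsymmetric complementarity problems with correlated transposed entries [11].

Equations (3) and (4) have the form that this literature would predict, the affine term being the Onsager correction. The contribution here is to prove them for an arbitrary maximal monotone operator and an arbitrary correlation pattern, subject to Assumptions 1 and 2. To our knowledge this is new even when $M$ is a subdifferential.

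Several ideas in the proofs are borrowed. Sequential Gaussian conditioning comes from Bolthausen [12], and the use of martingale increments from Montanari [13]. We use these in the reverse direction: we first generate the surrogate solution and then build the random matrix around it. The repeated use of the Poincaré inequality is in the spirit of [14], estimate (18) is the triangular transport argument of [15], and Lemma 3 uses Lindeberg's method as in [16].

### D. Summary of the Paper

Section II establishes existence, uniqueness, and stability of the surrogate. Section III proves the main result, a coupling for Gaussian errors. Section IV treats independent simulation samples. Section V treats Gaussian basis matrices, including nonlinear $T$ and trajectory data.

## II. The Surrogate Problem

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. The root mean square of the Euclidean or Frobenius norm is $\|\cdot\|_{L^2}$. For $r\in\Re^s$, let $\bar r=(r,1)$, so that $K\bar r=Wr+w$. The letter $c$ denotes absolute constants.

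*Assumption 1:* For some $\sigma>0$ and all matrices $X$, we have $E\langle X,K\rangle^2\le\sigma^2\|X\|_F^2/s$.

*Assumption 2:* Let $Z=(W+W')/2$. There are a positive definite symmetric matrix $B$ and a scalar $\mu\in(0,1]$ such that $M-B-B_1-\mu\sigma I$ is monotone, where $B_1=E[ZB^{-1}Z]$.

If $W$ is skew-symmetric, Assumption 2 is just strong monotonicity of $M$. In general it makes the sampled problem strongly monotone with high probability, in the setting of Prop. 3. For $M(r)=Cr-d$ and Gaussian $W$, it is also asymptotically necessary for $C+W$ to be positive definite with a margin of order $\sigma$. This follows from [17], [18], and will not be used.

Dividing $M$ and $K$ by $\sigma$ changes neither $\hat r$ nor $y$, so *we take $\sigma=1$ in Sections II–IV, and both assumptions are in force there*. Let $r^*$ be the zero of $M$, and define

$$\rho=\|\bar r^*\|,\qquad \mathcal S(Q)=E[KQK'],\qquad \Lambda_G(r)=-E[WGK]\bar r .$$

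Assumption 1 gives, for fixed vectors $a,x$,

$$E(a'Kx)^2\le\frac{\|a\|^2\|x\|^2}{s},\qquad E\|Kx\|^2\le\|x\|^2,\qquad E\|W'a\|^2\le\|a\|^2 . \tag{5}$$

In particular $\|E[W\eta]\|\le\|\eta\|_{L^2}$ for any random vector $\eta$. If $\delta$ is independent of $K$, completing the square gives

$$2E[\eta'Z\delta]\le E[\eta'B\eta]+E[\delta'B_1\delta]. \tag{6}$$

Let $D(G)=(G+G')/2-G'BG$, and let $\mathcal G$ be the set of $G$ with $D(G)\succeq\mu G'G$. This set is convex and compact, and its members satisfy $\|G\|\le1/\mu$. For $G\in\mathcal G$ put $H=E[W'D(G)W]$, so that $0\preceq H\preceq I/\mu$.

Taking $\eta=GW\delta$ in (6) yields $\delta'(B_1-E[WGW])\delta\ge\delta'H\delta$. Hence $M+\Lambda_G-(B+H+\mu I)$ is monotone. A monotone sum of a maximal monotone operator and an affine mapping is maximal. Therefore (3) has a unique solution $y(z)$, and

$$\delta'(B+H+\mu I)\delta\le-\delta'(z-\tilde z),\qquad \delta=y(z)-y(\tilde z). \tag{7}$$

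Thus $y(\cdot)$ is $1/\mu$-Lipschitz, and the negative of its Jacobian lies in $\mathcal G$ almost everywhere.

We call $(G,\Gamma)$ *consistent* if $G\in\mathcal G$ and (4) holds. We then write $u=\Lambda_G(y)+z$, so that $-u\in M(y)$.

The first equation in (4) implies

$$E[(y+Gz)\zeta']=0 \tag{8}$$

for every zero-mean $\zeta$ that is jointly Gaussian with $z$. Indeed, $\zeta$ is a linear function of $z$ plus a vector independent of $z$.

*Proposition 1:*

(a) A consistent pair exists, and every consistent pair satisfies $\|y-r^*\|_{L^2}\le\rho/\mu$.

(b) Let $y^\circ,u^\circ$ be Lipschitz functions of $z^\circ\sim N(0,\Gamma^\circ)$ with $-u^\circ\in M(y^\circ)$. Suppose that $E[y^\circ z^{\circ\prime}]=-G^\circ\Gamma^\circ$, where $\|G^\circ\|\le1/\mu$. Put $\Gamma^+=\mathcal S(E[\bar y^\circ\bar y^{\circ\prime}])$ and

$$e=\|u^\circ-\Lambda_{G^\circ}(y^\circ)-z^\circ\|_{L^2}+\|(\Gamma^\circ)^{1/2}-(\Gamma^+)^{1/2}\|_F .$$

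Then $y^\circ$ can be coupled with the solution $y$ of any consistent pair so that $\|y-y^\circ\|_{L^2}\le2e/\mu^2$. In particular, the distribution of $y$ is unique.

*Proof:* (a) We begin with an a priori bound. Suppose that $G\in\mathcal G$, that $E[yz']=-G\Gamma$, and that $\Gamma=\tau\mathcal S(E[\bar y\bar y'])+\epsilon I$ with $\tau,\epsilon\in[0,1]$. Let $\delta=y-r^*$ and $\eta=GK\bar y$, with $K$ independent of $z$. Assumption 2 gives

$$E[\delta'(B+B_1+\mu I)\delta]\le E[\eta'W'\delta]+\operatorname{tr}(G\Gamma).$$

By (8), $E[\delta\delta']\succeq G\Gamma G'$. Since $0\preceq D(G)\preceq I/\mu$,

$$\operatorname{tr}(G\Gamma)-E[\delta'B\delta]\le\operatorname{tr}(D(G)\Gamma)\le E[\eta'K\bar y-\eta'B\eta]+\epsilon s/\mu .$$

Substituting $K\bar y=W\delta+K\bar r^*$ and using (5) and (6), we obtain

$$\mu\|\delta\|_{L^2}^2\le\rho\|\eta\|_{L^2}+\epsilon s/\mu . \tag{9}$$

As $\|\eta\|_{L^2}\le(\rho+\|\delta\|_{L^2})/\mu$, it follows that $E\|\bar y\|^2<\kappa$ for some $\kappa$ that does not depend on $\tau$, $\epsilon$, or $G$.

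Now fix $\epsilon\in(0,1]$. Given $G\in\mathcal G$ and $Q\succeq0$ with $\operatorname{tr}Q\le\kappa$, solve (3) with $\Gamma=\mathcal S(Q)+\epsilon I$. Map $(G,Q)$ to

$$\big(-E[yz']\Gamma^{-1},\ \tau E[\bar y\bar y']\big),\qquad \tau=\min\{1,\kappa/E\|\bar y\|^2\}.$$

By Gaussian integration by parts, the first component is the mean negative Jacobian of $y(\cdot)$, so it lies in $\mathcal G$. The map is continuous, because $y$ is continuous in $(G,z)$ and grows at most linearly in $z$, uniformly over $\mathcal G$. Brouwer's theorem gives a fixed point, and the a priori bound forces $\tau=1$ there. A limit point as $\epsilon\to0$ yields a consistent pair.

For any consistent pair, $\|\eta\|_{L^2}^2=\operatorname{tr}(G\Gamma G')\le\|\delta\|_{L^2}^2$. The stated bound follows from (9) with $\epsilon=0$.

(b) Fix the joint distribution of $(z^\circ,z^+)$ to be that of $((\Gamma^\circ)^{1/2}\xi,(\Gamma^+)^{1/2}\xi)$, with $\xi$ standard Gaussian. Consider the compact convex set of positive semidefinite block matrices $(Q_{ij})$ whose diagonal blocks are $E[\bar y\bar y']$ and $E[\bar y^\circ\bar y^{\circ\prime}]$.

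Given such a matrix, draw a Gaussian pair $(z,z^+)$ with covariance blocks $\mathcal S(Q_{ij})$. Draw $z^\circ$ from its conditional distribution given $z^+$, and form the second moment matrix of $(\bar y,\bar y^\circ)$. This is a continuous map of the set into itself. At a fixed point, $(z,z^+)$ has the same second moments as $(K\bar y,K\bar y^\circ)$, where $K$ is independent of the other variables.

Let $\delta=y-y^\circ$. Adjoin a vector $\zeta$, jointly Gaussian with the others, so that $(z,z^+,\zeta)$ has the second moments of $(K\bar y,K\bar y^\circ,W'\delta)$. Put $\eta=Gz-G^\circ z^\circ$. By (8), $\delta+\eta$ is orthogonal to all these Gaussian vectors. Hence $E[\eta'B\eta]\le E[\delta'B\delta]$, and

$$-E[\delta'(z-z^+)]=E[\eta'(z-z^+)].$$

By the choice of second moments,

$$-E[\delta'(\Lambda_G(y)-\Lambda_{G^\circ}(y^\circ))]=E[\zeta'(Gz-G^\circ z^+)]\le E[\zeta'\eta]+\frac e\mu\|\delta\|_{L^2}.$$

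Assumption 2 now gives

$$E[\delta'(B+B_1+\mu I)\delta]\le-E[\delta'(u-u^\circ)]\le E[\eta'(z-z^++\zeta)]+\frac{2e}\mu\|\delta\|_{L^2}.$$

The vector $z-z^++\zeta$ has the second moments of $2Z\delta$. Completing the square bounds the first term on the right by $E[\eta'B\eta]+E[\delta'B_1\delta]$, and the result follows. ■

## III. Gaussian Errors

Let $\mathcal E$ be the event that $M+W-(\mu/2)I$ is monotone. On $\mathcal E$, the inclusion (2) has a unique solution, and

$$\|\hat r-x\|\le\frac2\mu\|K\bar x-v\|\qquad\text{whenever }-v\in M(x). \tag{10}$$

This event is certain if $W$ is skew-symmetric. Its probability in general is estimated in Prop. 3.

*Proposition 2:* Let $K$ be Gaussian, and let $(G,\Gamma)$ be consistent. There is a coupling of $K$ and $z$ such that

$$E\|K\bar y-u\|\le c\rho\mu^{-6}s^{-1/7}. \tag{11}$$

Consequently, by (10),

$$E\big[1_{\mathcal E}\|\hat r-y\|\big]\le c\rho\mu^{-7}s^{-1/7}.$$

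The proof occupies the rest of this section.

### A. A Martingale Decomposition

We reveal $z$ in stages. The covariance of each stage is matched to the part of $y$ learned at the preceding stage. Monotonicity ensures that this process exhausts $z$ at a geometric rate.

*Lemma 1:* There are $J\le c\mu^{-2}\log(2s/\mu)$ and positive semidefinite matrices $\Delta_0,\dots,\Delta_J$ with sum $\Gamma$ that have the following property. Write $z=\sum_{t=0}^J\Delta_t^{1/2}\xi_t$ with independent standard Gaussian $\xi_t$, and put

$$y_t=E[y\mid\xi_0,\dots,\xi_{t-1}],\qquad q_0=\bar y_0,\qquad q_t=\bar y_t-\bar y_{t-1}.$$

Then

$$\Delta_t=\mathcal S(E[q_tq_t'])\quad(t<J),\qquad \operatorname{tr}\Delta_J\le E\|y-y_{J-1}\|^2\le\rho^2/s . \tag{12}$$

*Proof:* The vector $y_t$ is defined once $\Delta_0,\dots,\Delta_{t-1}$ are, so we may define $\Delta_t$ recursively by (12). Let $E_t=E[(y-y_t)(y-y_t)']$. By (4) and orthogonality of martingale increments,

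$$\Gamma-\Delta_0-\dots-\Delta_t=E[WE_tW']\succeq0 .$$

Thus the recursion can always continue. We take $\Delta_J$ to be the remainder, whose trace is at most $\operatorname{tr}E_{J-1}$ by (5).

For $t\ge1$, let $\Gamma_t=E[WE_{t-1}W']$. This is the covariance of $z$ given $\xi_0,\dots,\xi_{t-1}$. Apply (7) to two conditionally independent copies of $z$ and take expectations. Using (8), we get

$$\operatorname{tr}((B+H+\mu I)E_t)\le\operatorname{tr}(G\Gamma_t).$$

Equation (8) also gives $E_t\succeq G\Gamma_tG'$. Therefore

$$\operatorname{tr}((H+\mu I)E_t)\le\operatorname{tr}(D(G)\Gamma_t)=\operatorname{tr}(HE_{t-1}).$$

Since $\mu I\succeq\mu^2H$ and $\operatorname{tr}E_0\le\rho^2/\mu^2$, it follows that $\operatorname{tr}E_t\le\rho^2\mu^{-4}(1+\mu^2)^{1-t}$. The choice $J=2+\lceil2\mu^{-2}\log(s/\mu^4)\rceil$ suffices. ■

### B. A Pairing Formula

For a vector $a$ that is a Lipschitz function of $(\xi_0,\dots,\xi_J)$, define its size by

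$$[a]=\max\{\|a\|_{L^2},\ \sqrt s\operatorname{Lip}(a)\}.$$

Let $m=2\rho/\mu^2$. By Prop. 1, $\|\bar y\|_{L^2}\le\mu m$, so $\|\Gamma\|\le\mu^2m^2/s$ by (5). Hence

$$[\bar y]\le m,\qquad [q_t]\le2m,\qquad \|u\|_{L^2}\le2m,\qquad [u]\le2m/\mu . \tag{13}$$

Consider the four-linear form $\mathcal T(x_1,x_2,x_3,x_4)=E[(x_1'Kx_2)(x_3'Kx_4)]$. Assign random vectors $a,b,p$ to three distinct arguments. We write $\mathcal T(a\otimes b)$ for the matrix, and $\mathcal T(a\otimes b\otimes p)$ for the vector, that remains after filling the indicated arguments.

*Lemma 2:* We have

$$\|\mathcal T(a\otimes b)-E\,\mathcal T(a\otimes b)\|_{L^2}\le c[a][b]/s. \tag{14}$$

If $E[p]=0$, the vector

$$\Psi=\mathcal T(a\otimes b\otimes p)-\mathcal T(E[a\otimes b]\otimes p)-\mathcal T(E[a\otimes p]\otimes b)-\mathcal T(E[b\otimes p]\otimes a)$$

satisfies

$$\|\Psi\|_{L^2}\le c[a][b][p]/s^{3/2}. \tag{15}$$

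*Proof:* Assumption 1 gives $\|E[\chi K]\|_F^2\le E[\chi^2]/s$ for every scalar random variable $\chi$. Together with (5), this shows that filling one argument of $\mathcal T$ with a unit vector leaves a tensor of Frobenius norm at most $\sqrt{2/s}$.

The Gaussian Poincaré inequality and the chain rule give, for a tensor-valued polynomial $F(a,b,p)$,

$$\|F-EF\|_{L^2}\le s^{-1/2}\big([a]\|\partial_aF\|_{L^2}+[b]\|\partial_bF\|_{L^2}+[p]\|\partial_pF\|_{L^2}\big). \tag{16}$$

This proves (14). Each partial derivative of $\Psi$ is a centered matrix of the type in (14), so (16) bounds $\Psi-E\Psi$ as required.

It remains to bound $E\Psi=E\,\mathcal T(\tilde a\otimes\tilde b\otimes p)$, where $\tilde a=a-E[a]$ and $\tilde b=b-E[b]$. Fill the free argument with a unit vector, and call the resulting three-linear form $\mathcal T_1$. By (16), $\|\mathcal T_1(\tilde a)\|_{L^2}\le c[a]/s$, and similarly for $\tilde b$. A second use of (16) shows that $\mathcal T_1(\tilde a\otimes\tilde b)$ is within $c[a][b]/s^{3/2}$ of its mean in $L^2$. Since $E[p]=0$, the Cauchy–Schwarz inequality completes the proof. ■

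### C. Construction of the Random Matrix

*Proof of Proposition 2:* Write $K=\sum_\ell g_\ell K_\ell$ with $g$ standard Gaussian. Append $J$ blocks of $s$ dummy coordinates, for which $K_\ell=0$, and let $\iota_t$ embed $\Re^s$ as the $t$th block. Let $\mathcal K(x)$ be the matrix with columns $K_\ell x$. Then

$$Kx=\mathcal K(x)g,\qquad \mathcal K(x)\mathcal K(\tilde x)'=\mathcal S(x\tilde x'),\qquad \|\mathcal K(x)\|\le\frac{\|x\|}{\sqrt s},\qquad \|\mathcal K(x)\|_F\le\|x\| .$$

*Step 1: A nearly orthonormal system.* Let $\theta=s^{-1/3}$ and $\epsilon=m^2\theta/s$. For $t<J$ define

$$U_t=\big(\mathcal K(q_t)'+\sqrt\epsilon\,\iota_t\big)(\Delta_t+\epsilon I)^{-1/2}, \tag{17}$$

and let $U=(U_0,\dots,U_{J-1})$ and $\Sigma=U'U$. By (12) and orthogonality of the increments, $E[\Sigma]=I$. By (14), each block of $\Sigma-I$ has $L^2$ norm at most $cm^2/(s\epsilon)=c/\theta$. The dummy coordinates ensure that $\Sigma\succeq(\theta/2)I$.

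Apply the Gram–Schmidt procedure to write $U=VF$, where $V=(V_0,\dots,V_{J-1})$ has orthonormal columns and $F$ is upper triangular with positive diagonal. Using $F_{jj}-1\ge\log F_{jj}$, we have

$$\|U-V\|_F^2=\|F-I\|_F^2\le\operatorname{tr}(\Sigma-I)-\log\det\Sigma\le c\log(2/\theta)\|\Sigma-I\|_F^2 . \tag{18}$$

The last step uses $\lambda-1-\log\lambda\le c\log(2/\theta)(\lambda-1)^2$ for $\lambda\ge\theta/2$. Hence

$$\omega:=\|U-V\|_{L^2}\le cJ\sqrt{\log(2/\theta)}/\theta .$$

*Step 2: The coupling.* Let $\xi=(\xi_0,\dots,\xi_{J-1})$, let $\tilde g$ be standard Gaussian and independent of all the $\xi_t$, and set

$$g=V\xi+(I-VV')\tilde g .$$

For a fixed vector $a$, integrating over $\tilde g$ gives

$$E[e^{ia'g}]=e^{-\|a\|^2/2}\,E\prod_{t<J}\exp\Big(ia'V_t\xi_t+\tfrac12\|V_t'a\|^2\Big).$$

The block $V_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, so each factor has conditional mean one. Thus $g$ is standard Gaussian, and $K$ has exactly the required distribution. Moreover,

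$$K\bar y=\mathcal K(\bar y)U\xi+\mathcal K(\bar y)(V-U)\xi+\mathcal K(\bar y)(I-VV')\tilde g . \tag{19}$$

*Step 3: The last two terms of (19).* The vector $(V-U)\xi$ is a sum of martingale differences and has $L^2$ norm $\omega$. The second term therefore has expected norm at most $m\omega/\sqrt s$.

The $L^2$ norm of the third term is $\|(I-VV')\mathcal K(\bar y)'\|_{L^2}$. By (17),

$$\mathcal K(\bar y)'=\mathcal K(\bar y-\bar y_{J-1})'+\sum_{t<J}\big(U_t(\Delta_t+\epsilon I)^{1/2}-\sqrt\epsilon\,\iota_t\big).$$

Since $(I-VV')V_t=0$ and $\|\Delta_t+\epsilon I\|\le2m^2/s$, this $L^2$ norm is at most

$$\rho/\sqrt s+m\omega\sqrt{2J/s}+Jm\sqrt\theta .$$

*Step 4: The first term of (19).* Let $p_t=(\Delta_t+\epsilon I)^{-1/2}\xi_t$, so that $[p_t]\le s/(m\sqrt\theta)$. Then

$$\mathcal K(\bar y)U\xi=\sum_{t<J}\mathcal T(\cdot,\bar y,p_t,q_t).$$

Put $P_t=\Delta_t^{1/2}(\Delta_t+\epsilon I)^{-1/2}$. The martingale property, (8), and independence give, respectively,

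$$E[\bar yq_t']=E[q_tq_t'],\qquad E[yp_t']=-GP_t,\qquad E[q_tp_t']=0 .$$

By (15), the $t$th summand is within $cm/\sqrt{s\theta}$ in $L^2$ of

$$P_t\Delta_t^{1/2}\xi_t-E[WGP_tK]q_t . \tag{20}$$

We next replace $P_t$ by $I$. Examining eigenvalues shows that $\|(I-P_t)\Delta_t^{1/2}\|_F^2\le s\epsilon=m^2\theta$. The left side also equals $E\|(I-P_t)Kq_t\|^2$, computed with an independent copy of $K$. By (5), the replacement changes (20) by at most $2m\sqrt\theta/\mu$ in $L^2$.

After this replacement, the sum of (20) over $t<J$ is

$$z-\Delta_J^{1/2}\xi_J+\Lambda_G(y_{J-1}).$$

By (12), this is within $2\rho/(\mu\sqrt s)$ of $u$ in $L^2$.

Collecting the errors, we obtain

$$E\|K\bar y-u\|\le cm\Big(\frac{J\sqrt\theta}{\mu}+\frac{J}{\sqrt{s\theta}}+\frac{J^{3/2}\sqrt{\log(2/\theta)}}{\theta\sqrt s}\Big)\le c\rho\mu^{-5}s^{-1/6}\log^2(2s/\mu),$$

which implies (11). ■

## IV. Simulation-Based Methods

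We now remove the Gaussian assumption. With independent index pairs, the error in (1), after division by $\sigma=\sigma_0\sqrt{s/k}$, has the form

$$K=\frac1{\sqrt{sk}}\sum_{t=1}^kY_t, \tag{21}$$

where $Y_t$ is the $t$th centered sample divided by $\sigma_0$.

*Proposition 3:* Let $K$ have the form (21), where $k\ge s$ and the $Y_t$ are independent with mean zero. Suppose that, for some $L\ge1$,

$$E\exp(|a'Y_tx|/L)\le2\qquad\text{for all unit vectors }a,x .$$

Let $\gamma=s^{-1/7}+L(s/k)^{1/7}$. Then $P(\mathcal E)\ge1-c\gamma/\mu$, and every 1-Lipschitz function $\psi$ satisfies

$$E\Big[1_{\mathcal E}\,\big|\psi(\hat r)-E\psi(y)\big|\Big]\le c\rho\mu^{-7}\gamma . \tag{22}$$

For Gaussian $K$, the same conclusions hold with $\gamma=s^{-1/7}$.

Let $\tilde K$ be Gaussian with the covariance of $K$, and put $\nu=(s/k)^{1/6}$. A standard net argument based on (5) gives $E\|\tilde K\|^2\le c$. We will transfer from $\tilde K$ to $K$ only the existence of an approximate solution in a prescribed set.

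*Lemma 3:* Under the conditions of Prop. 3, let $X_{ij}(K)=a_{ij}'Kx_{ij}+b_{ij}$ be at most $(9/\nu)^{3s}$ affine functions, with $\|a_{ij}\|\le1$ and $\|x_{ij}\|\le h$. Then

$$\Big|E\min_i\max_jX_{ij}(K)-E\min_i\max_jX_{ij}(\tilde K)\Big|\le cLh(s/k)^{1/7}.$$

*Proof:* Let $\kappa=s/(8Lh\nu)$, and define

$$S_i=\sum_je^{\kappa X_{ij}},\qquad F=-\frac1\kappa\log\sum_iS_i^{-1}.$$

The function $F$ differs from the min-max by at most $cLh\nu\log(9/\nu)$. Its partial derivatives $\pi_{ij}=S_i^{-2}e^{\kappa X_{ij}}/\sum_lS_l^{-1}$ form a probability distribution. Direct differentiation shows that its third derivative in a direction $(\delta_{ij})$ is at most $c\kappa^2\sum\pi_{ij}|\delta_{ij}|^3$ in absolute value.

Replace the $Y_t$ one at a time by Gaussian matrices with the same covariance. Let $Y$ be either version of the current summand. Both versions satisfy $E\exp(|a'Yx|/L)\le6$ for unit $a,x$. Hence $\delta_{ij}=a_{ij}'Yx_{ij}/\sqrt{sk}$ satisfies $E\,e^{8\kappa|\delta_{ij}|}\le6$.

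Let $\pi$ be the distribution with this summand omitted, which is independent of $Y$. Let $\pi^\tau$ be the distribution with the summand multiplied by $\tau\in[0,1]$. Jensen's inequality gives

$$\pi^\tau_{ij}\le\pi_{ij}\,e^{\kappa|\delta_{ij}|}\,E_\pi\big[e^{2\kappa|\delta|}\mid i\big]\,E_\pi\big[e^{\kappa|\delta|}\big].$$

Hölder's inequality with four factors then yields $E\sum\pi_{ij}^\tau|\delta_{ij}|^3\le c(Lh)^3(sk)^{-3/2}$.

The Taylor terms of order at most two have the same expectation for both versions. The total replacement error is thus at most $ck\kappa^2(Lh)^3(sk)^{-3/2}\le cLh\nu$. Finally, $\nu\log(9/\nu)\le c(s/k)^{1/7}$. ■

*Proof of Proposition 3:* Consider the deterministic set

$$\mathcal A=\big\{(x,v):\ -v\in M(x),\ \ |\psi(x)-E\psi(y)|\le2m/\sqrt s,\ \ \|(\bar x,v)\|\le6m\big\}.$$

By (13) and the Poincaré and Chebyshev inequalities, $(y,u)\in\mathcal A$ with probability at least $1/2$. The distance from $(y,u)$ to $\mathcal A$ is a Lipschitz function of the $\xi_t$ that vanishes with this probability. The Poincaré inequality therefore bounds its $L^2$ norm by $cm/(\mu\sqrt s)$.

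Choose a $6m\nu$-net $\mathcal A_0\subset\mathcal A$ with at most $(3/\nu)^{2s}$ points. By (11),

$$E\min_{(x,v)\in\mathcal A_0}\|\tilde K\bar x-v\|\le c\rho\mu^{-6}s^{-1/7}+cm\nu .$$

Up to a factor of two, the norm is the maximum of $a'(\tilde K\bar x-v)$ over a $1/2$-net of at most $5^s$ unit vectors $a$. Lemma 3 gives

$$E\min_{(x,v)\in\mathcal A_0}\|K\bar x-v\|\le c\rho\mu^{-6}\gamma .$$

Now (22) follows from (10) and the definition of $\mathcal A$.

To estimate $P(\mathcal E)$, let $\chi=\max\{0,\lambda_{\max}(-B-B_1-Z)\}$. By Assumption 2, $\mathcal E$ occurs if $\chi\le\mu/2$.

We use the spectral bound of [6], combined with Lehner's formula [17], in the following form. Let $\tilde Z$ be a zero-mean symmetric Gaussian $s\times s$ matrix with $\|E\tilde Z^2\|\le1$ and $E\langle X,\tilde Z\rangle^2\le\|X\|_F^2/s$ for all $X$. Let $X_0$ be symmetric and $B$ positive definite. Then, with probability at least $1-e^{-t^2}$,

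$$\lambda_{\max}(X_0-\tilde Z)\le\lambda_{\max}\big(X_0+B+E[\tilde ZB^{-1}\tilde Z]\big)+cs^{-1/4}(\log s)^{3/4}+ct/\sqrt s .$$

With $X_0=-B-B_1$, this gives $E\chi\le cs^{-1/7}$ in the Gaussian case.

In the general case, cover the unit sphere by at most $(3/\nu)^s$ closed caps of radius $\nu$. In each cap choose a point $x_j$ that minimizes $x'(B+B_1)x$. Then

$$\chi\le\max\big\{0,\ \max_j\,-x_j'(B+B_1+W)x_j\big\}+4\nu\|W\| .$$

Lemma 3 bounds the mean of the first term by $c\gamma$. Applied to a pair of $1/4$-nets, it also gives $E\|W\|\le cL$. Thus $E\chi\le c\gamma$, and Markov's inequality gives the bound on $P(\mathcal E)$.

A Gaussian $K$ has the form (21) with $L=2$ for every $k$, which proves the last assertion. ■

For an instance of the sampling conditions, consider discounted policy evaluation, where $a_{ij}/p_{ij}$ is the discount factor. Suppose that the costs are bounded and that $(\phi(i_t),\phi(j_t))$ is the image, under a matrix of bounded norm, of a vector with independent, centered, uniformly subgaussian components. Then $\sigma_0$ and $L$ can be taken independent of $s$. By [1, Prop. 3], $\Phi\hat r$ does not depend on the basis, so it is enough to verify our assumptions in one basis.

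*Example 1:* Suppose that the entries of $K$ are uncorrelated, each with variance $1/s$. Let $y^\circ$ solve $0\in M(y^\circ)+z^\circ$ with $z^\circ\sim N(0,\tau^2I/s)$, where $\tau$ satisfies the single equation

$$\tau^2=1+E\|y^\circ\|^2 .$$

Here $\Gamma^+=\Gamma^\circ$ and $\Lambda_G(y)=-G'y/s$, so Prop. 1(b) applies with $e\le\tau/(\mu s)$. For any constraint set, simulation then acts like white noise added to $d$.

Without constraints, let $a=\|C^{-1}\|_F^2/s$, which is $\sigma_0^2\|C^{-1}\|_F^2/k$ in the original units. If $a<1$, the predicted root mean square error is $\rho\sqrt{a/(1-a)}$. A first order expansion gives only $\rho\sqrt a$.

## V. Projected Equations with Gaussian Basis Functions

Proposition 3 is informative when $k\gg s$. Gaussian features allow us to treat $k$ proportional to $s$, as well as dependent samples and nonlinear mappings.

Let $T$ be a contraction on $\Re^n$ with modulus $\alpha$, and let $f(x)=x-T(x)$. We take $\Xi=I$, which a change of coordinates achieves. Consider the regularized projected equation (cf. [1, Section IV-C])

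$$0\in\beta(\hat r-r_0)+N_{\hat R}(\hat r)+\Phi'f(\Phi\hat r+h), \tag{23}$$

where $\beta>0$ and $r_0$ is a prior guess. Let $(\Phi,h)$ be jointly Gaussian, with mean $(\Phi_0,h_0)$ and centered part $(\tilde\Phi,\tilde h)$.

Introduce the residual $\hat v=f(\Phi\hat r+h)$. Then $(\hat r,\hat v)$ solves (2) in dimension $n+s$, with

$$M(r,v)=\begin{pmatrix}\beta(r-r_0)+N_{\hat R}(r)+\Phi_0'v\\ f^{-1}(v)-\Phi_0r-h_0\end{pmatrix},\qquad W=\begin{pmatrix}0&\tilde\Phi'\\-\tilde\Phi&0\end{pmatrix},\qquad w=\begin{pmatrix}0\\-\tilde h\end{pmatrix}. \tag{24}$$

*Proposition 4:* Suppose that the covariance operator of $(\Phi,h)$ has norm at most $\sigma^2/(2(n+s))$, where $\sigma\ge1$. Let $\mu=\min\{\beta,1/2\}/(2\sigma)$, and let $y$ and $\rho$ correspond to (24). Then there is a coupling such that

$$E\|(\hat r,\hat v)-y\|\le c\rho\mu^{-7}(n+s)^{-1/7}.$$

*Proof:* Since $T$ is nonexpansive,

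$$\|f(x)-f(\tilde x)\|^2\le2(x-\tilde x)'(f(x)-f(\tilde x)).$$

Thus $M$ is maximal monotone, and strongly monotone with modulus $2\mu\sigma$. The matrix $W$ is skew-symmetric, so Assumption 2 holds with $B=\mu\sigma I$, and $\mathcal E$ is certain. Each entry of $(\tilde\Phi,\tilde h)$ appears at most twice in $(W,w)$, so Assumption 1 holds. Apply Prop. 2. ■

*Example 2 (LSTD($\lambda$) on a trajectory):* Let the features and costs $(\phi_t,b_t)$ form a stationary Gaussian process whose spectral density has bounded operator norm. Take $n=k$, let $\Phi$ have rows $\phi_t'/\sqrt k$, and let $b$ have components $b_t/\sqrt k$. Let $S$ be the forward shift with last row zero, so that the final successor feature is omitted.

With discount factor $\alpha$, the LSTD($\lambda$) operator is

$$\Phi'(I-\alpha\lambda S)^{-1}\big((I-\alpha S)\Phi r-b\big).$$

This equals $\Phi'f(\Phi r+h)$ for $h=-(I-\alpha S)^{-1}b$ and $T=\alpha(1-\lambda)S(I-\alpha\lambda S)^{-1}$, and $\|T\|\le\alpha$. For fixed $\alpha<1$, Prop. 4 applies with bounded $\sigma$ whenever $s/k$ is bounded, including the case $k<s$. The correlations across time and across features need not factor.

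*Example 3 (A random subspace):* Let $h=0$, and let $\Phi$ have independent $N(0,1/n)$ entries. Take independent $g_1\in\Re^s$ and $g_2\in\Re^n$, each with distribution $N(0,I/n)$. Define $r$ and $x$ by

$$r=P_{\hat R}\Big[\frac{\beta r_0+\tau_1g_1}{\beta+\lambda_1}\Big],\qquad x+\lambda_2f(x)=\tau_2g_2,$$

where $P_{\hat R}$ is Euclidean projection. Suppose that the four scalars are positive and satisfy

$$\tau_1^2=E\|f(x)\|^2,\qquad \tau_2^2=E\|r\|^2,\qquad \lambda_1\tau_2=E[g_2'f(x)],\qquad \lambda_2\tau_1=E[g_1'r].$$

Apply Prop. 1(b) with $y^\circ=(r,f(x))$ and $z^\circ=-(\tau_1g_1,\tau_2g_2)$. The matrix $G^\circ$ is block diagonal, and the last two equations give $\Lambda_{G^\circ}=\operatorname{diag}(\lambda_1I,\lambda_2I)$. Hence the first term of $e$ is zero.

By the first two equations, $\Gamma^+-\Gamma^\circ$ consists only of the block $-E[r]E[f(x)]'/n$ and its transpose. Its trace norm is at most $2\tau_1\tau_2/n$, and this bounds the square of the second term of $e$ by the Powers–Størmer inequality. Combining with Prop. 4, we obtain a coupling with

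$$E\|\hat r-r\|+(1-\alpha)E\|\Phi\hat r-x\|\le c'\big(\rho n^{-1/7}+\sqrt{\tau_1\tau_2/n}\big),$$

where $c'$ depends only on $\beta$ and an upper bound on $s/n$. Thus the Galerkin solution of a nonlinear fixed point problem on a random subspace behaves like one proximal step for the original problem, started from Gaussian noise.

## VI. Conclusions

We have characterized the error of simulation-based monotone projected equations in the range where simulation noise is comparable to the modulus of monotonicity. Under Assumptions 1 and 2, and for Gaussian errors or independent subexponential samples, the sampling mechanism matters to leading order only through its covariance, by way of (3) and (4). Monotonicity makes the surrogate unique, makes its martingale decomposition converge geometrically, and turns a small residual into a small error.

The results have several limits. Assumption 1 is useful when the noise is spread over many matrix directions. For sparse features, such as lookup tables, it may force $\sigma$ to be much larger than $\|W\|$. For non-Gaussian features we need independent samples and $k\gg s$, and Section V needs $\beta>0$. The exponents of $s$ and $\mu$ have not been optimized. Non-Gaussian trajectories and sampled problems that are not monotone remain open.
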